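# Learnable classes of distributions for which the frequentist rate is optimal among algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many examples an algorithm needs to learn an effectively represented class of distributions over the natural numbers, when that number may not depend on the target. We construct a recursively enumerable class of uniform distributions on finite sets in which a non-computable learner identifies the target from $k$ examples with probability at least $1-2^{-k}$. Yet for every algorithm and every $M\ge2$ there is a target with $M$ points such that, on any $\lfloor M/2\rfloor$ examples, the algorithm gives almost no weight to the unseen points of the support. Similarly, for each integer $a\ge2$ we construct a class whose members have all but $1/n$ of their mass on $O(n^a)$ points. It is learnable with error and failure probability below $1/n$ from $O(n\log n)$ examples, but every algorithm needs $\Omega(n^{a+1})$, the rate attained by empirical frequencies. The lower bounds are unconditional and allow coins, unlimited time and divergence. The oracles that overcome them are exactly those of PA degree. Our classes use very large numbers as examples, and for uniform distributions on sets of equal size we prove that a tower of exponentials is unavoidable.

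## 1. Introduction

In PAC learning of concepts [18], computability costs no examples as long as the class can be listed. If a recursively enumerable (r.e.) class of total recursive concepts is learnable, one can learn it by going through the list until a concept agrees with the data [1, Theorem 10]. The search may be slow, but its sample size is governed by the VC dimension, like that of an unrestricted learner.

This paper concerns the corresponding question for probability distributions over a countable set. Magnoni, Mirolli, Montagna and Simi [13] call a class *absolutely PAC learnable* if, for each $n$, a learner can reach $\ell_1$ error below $1/n$ with probability above $1-1/n$, from a number of examples that is polynomial in $n$ and independent of the target. They distinguish *structural* obstacles to learning, which no oracle removes, from *computational* ones, and they characterize the classes that have no structural obstacle.

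Their algorithm for absolute learning is the *frequentist learner*, which returns the empirical distribution. It succeeds exactly when the class is *polynomially localized*, that is, when every member has all but $1/n$ of its mass on polynomially many points [13, Theorem 4.3]. The frequentist learner ignores the class and never gives weight to a point it has not seen. One would expect to do much better when the class is effectively represented and is known to be learnable from few examples. We show that, in the worst case, one cannot.

Several computational obstacles to learning are already known. For r.e. concept classes they occur in the agnostic setting, where the learner must answer on samples that fit no concept [1, 6, 10, 17]. They also occur for the class of all computable classifiers, which cannot be listed [16]. Oracles for identifying computable measures in the limit are studied in [3], without bounds on the sample size. Blanc, Koch, Strassle and Tan [5] prove sharp gaps between the sample sizes of efficient and unrestricted concept learners, under hardness assumptions on $NP$; their gaps disappear when running time is unlimited. Lechner and Ben-David [12] show that learnability of distributions has no characterization in the style of the VC dimension, but their results do not concern computability. We know of no earlier unconditional lower bound for an r.e. learnable class of distributions that applies to algorithms which may diverge.

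Divergence is the main difficulty. A learner that always halts is easy to defeat: inspect its answers, then add to the class one distribution on which it fails. A learner that searches through the class gives no answer until a suitable distribution has been listed. To make it answer on many samples we must list many distributions, and this threatens to create a structural obstacle. One can list the uniform distribution on $2M$ points, wait for the answers, and then list the uniform distribution on half of these points. But with about $\sqrt M$ examples the learner can protect itself by counting repetitions.

To reach order $M$ we use the *survival game* of Kierstead and Konjevod [11], which comes from on-line Ramsey theory. It lets us list sets that overlap enough to defeat the algorithm, while a fixed fraction of each set is never used again. Those unused points identify the target for a learner who knows the whole list.

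In Section 3 we show that an oracle of PA degree, that is, one which computes a completion of Peano arithmetic, suffices to learn every effectively represented class that has no structural obstacle. In Section 4 we construct our family of sets.

Section 5 contains the lower bounds. For each rational $\theta\in(0,1)$ we obtain a class of uniform distributions in which $k$ examples identify the target with probability at least $1-\theta^k$. For algorithms there is an exact threshold. More than a fraction $\theta$ of the support is enough to find the target, whereas at or below that fraction an algorithm finds, in the worst case, essentially nothing beyond the examples themselves. With $\theta=1/100$, one example gives a non-computable learner a 99% chance of success, and every algorithm needs more than $M/100$ examples for some target with $M$ points.

We then prove that, for classes localized on $O(n^a)$ points with $a\ge2$ an integer, the frequentist bound $O(n^{a+1})$ is optimal among algorithms, even for a class that is learnable from $O(n\log n)$ examples. These lower bounds persist relative to every oracle that is not of PA degree.

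The classes are built by diagonalization, their indexes are padded, and their examples are very large. In Section 6 we show that the last feature is necessary for uniform distributions on sets of equal size. Over a domain of $N$ points, and at fixed confidence, slightly more than $\log^*N$ examples suffice for an algorithm.

## 2. Preliminaries

A *distribution* is a map $d:\mathbb N\to[0,1]$ with sum 1. It is *finite* if it has finite support and rational values. The *canonical code* of a finite distribution is the table of its non-zero values. We use the distance
$$D(d,d')=\sum_x|d(x)-d'(x)|=2\max_{S\subseteq\mathbb N}\,(d(S)-d'(S)).$$
We write $u_Z$ for the uniform distribution on a finite non-empty set $Z$, and $f_\sigma$ for the empirical distribution of a non-empty sequence $\sigma$. For $S\subseteq\mathbb N^k$, $d(S)$ is the probability that $k$ independent draws from $d$ form a sequence in $S$.

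Further, $\langle x,y\rangle$ is a polynomial-time pairing function, $l(n)$ is the binary length of $n$, and $\varphi_e$ is the $e$th partial recursive function. The base of $\log$ is 2, and $\log^*N$ is the number of applications of $\log$ needed to bring $N$ to at most 1.

**Definition 2.1.** A *learner* $\Phi$ maps a finite sequence $\sigma$ and a number $n\ge1$ to a finite distribution $\Phi(\sigma,n)$. For an oracle $A$, an *$A$-learner* is a Turing machine with oracle $A$ and fair coins which, on input $(\sigma,n)$, either diverges or returns the canonical code of a finite distribution. An *algorithm* is a $\emptyset$-learner.

A learner or $A$-learner $\Phi$ *learns $\mathscr D$ from $p(n)$ examples* if the following holds for all $d\in\mathscr D$, $n\ge1$ and $k\ge p(n)$. For a sequence $\sigma$ of $k$ draws from $d$, with probability greater than $1-1/n$, $\Phi(\sigma,n)$ is defined and $D(\Phi(\sigma,n),d)<1/n$.

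The class $\mathscr D$ is *absolutely PAC learnable* if some learner learns it from polynomially many examples.

No time bound is imposed on $A$-learners. Our lower bounds therefore apply in particular to the polynomial-time learners of [13].

**Definition 2.2.** A class $\mathscr D$ is *localized by* a function $q$ if, for all $d\in\mathscr D$ and $n\ge1$, some set of at most $q(n)$ points has $d$-mass greater than $1-1/n$.

**Definition 2.3** ([13]). A *P-representation* of $\mathscr D$ consists of a polynomial-time decidable set $I$ of strings and a map $r\mapsto d_r$ from $I$ onto $\mathscr D$, such that $d_r(x)$ can be approximated within $1/n$ in polynomial time from $r,x,n$.

The class is *computably PAC learnable wrt the indexes* if a polynomial-time learner with outputs in $I$ learns it from a number of examples polynomial in $n$ and in the length of the shortest index of the target.

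**Lemma 2.4.** *A class of finite distributions whose canonical codes form an r.e. set has a P-representation.*

**Proof.** Fix a machine that lists the codes. The indexes are the strings $1^t0c$ such that the machine lists $c$ within $t$ steps. The values of the distribution are read from $c$. □

A *recursively bounded $\Pi^0_1$ class* is the set of functions below a fixed recursive bound that avoid an r.e. set of finite partial functions. We use the following classical result; see [8, 9] and [7, Chapter 2].

**Proposition 2.5.** *For an oracle $A$, the following are equivalent:*

(i) *$A$ has PA degree.*

(ii) *$A$ computes a member of every non-empty recursively bounded $\Pi^0_1$ class.*

(iii) *$A$ computes a total function $f$ with finite range such that $f(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined.*

No recursive set has PA degree. The oracles of PA degree form a set of measure zero, and some of them are strictly weaker than the halting problem [9].

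## 3. Learning with oracles

We first show that a PA oracle makes the non-computable learners of [13] effective, with little change in the number of examples.

**Theorem 3.1.** *Let $\mathscr D$ have a P-representation. Suppose that a learner $\Phi$ learns $\mathscr D$ from $p(n)$ examples, where $p$ is recursive. If $A$ has PA degree, then:*

(a) *an $A$-learner without coins learns $\mathscr D$ from $p(4n)$ examples;*

(b) *an $A$-learner without coins that halts on every input learns $\mathscr D$ from $\max\{p(6n),\,6n\,l(6n)\}$ examples.*

**Proof.** (a) Consider the arrays of bits $z(n,\tau,r)$, for $n\ge1$, $\tau\in\mathbb N^{p(n)}$ and $r\in I$, that satisfy these conditions:

1. If $z(n,\tau,r)=z(n,\tau,r')=1$, then $D(d_r,d_{r'})\le2/n$.
2. $d_r(\{\tau:z(n,\tau,r)=0\})\le1/n$.

They are a variant of the conditions in [13, Theorem 3.1]. A violation of either is detected from finitely many bits and a finite partial sum. The arrays therefore form a recursively bounded $\Pi^0_1$ class. It is non-empty, since we can put $z(n,\tau,r)=1$ exactly when $D(\Phi(\tau,n),d_r)<1/n$. Let $z$ be a member computed by $A$.

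On input $(\sigma,n)$, let $\tau$ consist of the first $p(4n)$ examples. Search for $r'$ with $z(4n,\tau,r')=1$, and return a finite distribution within $1/(4n)$ of $d_{r'}$. Such an approximation can be computed because the values of $d_{r'}$ sum to 1.

If the target is $d_r$, then $z(4n,\tau,r)=1$ with probability at least $1-1/(4n)$. In that case the search ends, and the error is at most $3/(4n)$.

(b) Put $m=6n$ and $k=\max\{p(m),m\,l(m)\}$. For $\tau\in\mathbb N^k$ with largest entry $v$, let $H(\tau,n)$ be the finite set of distributions on $[0,v]$ whose values are multiples of $1/(m(v+1))$. Consider the functions $\Psi$ with $\Psi(\tau,n)\in H(\tau,n)$ such that, for all $n$ and $r$,
$$d_r(\{\tau:D(\Psi(\tau,n),d_r)>5/m\})\le2/m.$$
These form a recursively bounded $\Pi^0_1$ class. Any member, applied to the first $k$ examples, is a learner as required; on shorter samples we return a fixed distribution. It remains to show that the class is non-empty.

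Obtain $\Psi(\tau,n)$ from $\Phi(\tau,n')$, with $n'=m$, by moving all mass above $v$ to $v$, rounding each value down, and putting the remainder on 0. For a target $d$, let $v_0$ be least with $d([0,v_0])\ge1-1/m$. The probability that $v<v_0$ is at most $(1-1/m)^k\le1/m$. So, with probability at least $1-2/m$, we have both $v\ge v_0$ and $D(\Phi(\tau,m),d)<1/m$.

Moving the mass above $v$ to $v$ does not increase distances, and when $v\ge v_0$ it changes $d$ by at most $2/m$. Rounding costs at most $2/m$. The total error is thus at most $5/m$. □

## 4. Free sets: a game-theoretic approach

Fix a rational $\theta\in(0,1)$. Our family consists of finite sequences of sets, and each sequence lies in its own part of $\mathbb N$.

**Definition 4.1.** A *label* is the code $b$ of a tuple $(M,N,e_1,\dots,e_R)$ with $M,N,R\ge1$. Its *block* is $B_b=\{\langle b,x\rangle:x<N\}$, and its *spare point* is $z_b=\langle b,N\rangle$. A number below $2^N$ codes a subset of $B_b$ through its binary digits.

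A number $i$ with $1\le i\le R$ is *active* for $b$ if $\varphi_{e_1}(e_1),\dots,\varphi_{e_i}(e_i)$ are defined and code $M$-element subsets $Z_{b,1},\dots,Z_{b,i}$ of $B_b$ such that
$$\Bigl|Z_{b,j}\cap\bigcup_{j<h\le i}Z_{b,h}\Bigr|\le\theta M\qquad\text{for all }j<i.\tag{4.1}$$
We let $\mathscr F_\theta$ be the family of all $Z_{b,i}$ such that $i$ is active for $b$.

The active numbers of a label form an initial segment. The family $\mathscr F_\theta$ is r.e., and we fix an enumeration without repetitions that lists the sets of each block in the order of $i$.

A point of $Z\in\mathscr F_\theta$ is *private* for $Z$ if it belongs to no later set of the family. Applying (4.1) with the largest active $i$ shows that $Z$ has at least $(1-\theta)|Z|$ private points.

**Theorem 4.2.** *Suppose that $A$ does not have PA degree. Let $M\ge1/\theta$, $s=\lfloor\theta M\rfloor$ and $L\in\mathbb N$. Suppose that each $s$-element subset $X$ of a block is assigned a set $G(X)$ of at most $L$ numbers, and that the relation $x\in G(X)$ is r.e. in $A$. Then some $Z\in\mathscr F_\theta$ with $|Z|=M$ is free for $G$, that is,*
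$$G(X)\cap Z\subseteq X\qquad\text{for every $s$-element set }X\subseteq Z.$$

The proof uses two auxiliary results. The first concerns the *survival game* with parameters $1\le s<M$.

The game is played on a finite set $V\subseteq\mathbb N$, called the board, all of whose points are initially alive. In each round, Presenter names a set $P$ of $M$ living points and Chooser chooses an $s$-element set $X\subseteq P$. The points of $P\setminus X$ then die. Since each round kills a point, there are at most $|V|$ rounds.

The following proposition and the idea of its proof are due to Kierstead and Konjevod [11]. We include the argument for completeness.

**Proposition 4.3.** *For every $t$, on every sufficiently large board, Presenter can produce $t$ living points all of whose $s$-element subsets have been chosen. Consequently, for every $L$, on every sufficiently large board he can force some set to be chosen in $L+1$ different rounds.*

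**Proof.** Fix a position and a set $U$ of living points. Let $w$ be a word over $\{\forall,\exists\}$, and let $v$ be an increasing sequence of $s-|w|$ points. We write $*$ for concatenation and put $\max\emptyset=-1$. The relation "$v$ *satisfies* $w$ *over* $U$" is defined by recursion on $w$:

- If $w$ is empty, the set of entries of $v$ has been chosen.
- If $w=\forall w'$, then $v*u$ satisfies $w'$ over $U$ for every $u\in U$ with $u>\max v$.
- If $w=\exists w'$, then $v*y$ satisfies $w'$ over $U$ for some living point $y$ of the board with $y>\max v$ and $U\cap(\max v,y]=\emptyset$.

The witnesses $y$ lie outside $U$, so rounds played inside $U$ do not kill them. Induction on $w$ therefore gives the following fact.

(4.2) *If $v$ satisfies $w$ over $U$, then after further rounds inside $U$ it satisfies $w$ over every set $U'$ of living points with $U'\cap(\max v,\infty)\subseteq U$.*

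Call a word $w$ of length $s$ *forcible* if, for every $t$ and on every sufficiently large board, Presenter can produce a set $U$ of $t$ living points over which the empty sequence satisfies $w$. The word $\exists^s$ is forcible: Presenter names the $M$ smallest points and takes $t$ of the other points as $U$.

*Claim.* If $\forall^\ell\exists w$ is forcible, where $\ell\ge0$, then so is $\exists^\ell\forall w$.

Given $t\ge1$, Presenter uses his strategy for $\forall^\ell\exists w$ in $t$ successive subgames. Subgame $i$ has board $U_{i-1}$ and produces $U_i$. If the initial board $U_0$ is large enough, he can arrange that $|U_t|=\ell$. Let $v$ list $U_t$ in increasing order.

The entries of $v$ belong to every $U_i$. So at the end of subgame $i$ there is a living $y_i\in U_{i-1}$ such that
$$y_i>\max v,\qquad U_i\cap(\max v,y_i]=\emptyset,\qquad v*y_i\text{ satisfies }w\text{ over }U_i.$$
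Since $y_i\notin U_i$, it stays alive. For $j>i$ we have $y_j\in U_i$ and $y_j>\max v$, hence $y_j>y_i$.

Let $U=\{y_1,\dots,y_t\}$. Then $U\cap(y_i,\infty)\subseteq U_i$, so by (4.2) each $v*y_i$ satisfies $w$ over $U$ in the final position. Thus $v$ satisfies $\forall w$ over $U$. The entries of $v$ are alive and smaller than all points of $U$, so they serve as witnesses for $\exists^\ell$. This proves the claim.

Read $\exists$ as 0 and $\forall$ as 1, with the least significant digit first. The claim says that forcibility passes from each $s$-digit binary number to its successor. Hence $\forall^s$ is forcible, which is the first assertion.

For the second, Presenter applies the first assertion $L+1$ times. Each time he uses the set just produced as a new board, and he ends with a set of $s$ points. This set has been chosen in each of the $L+1$ subgames. □

We shall let $G$ determine the moves of Chooser. These moves depend on $A$, whereas $\mathscr F_\theta$ is enumerated without an oracle. The next lemma shows that some label nevertheless predicts the entire play. It adapts a method used by Schmerl for graph colouring [15].

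**Lemma 4.4.** *Suppose that $A$ does not have PA degree. Let $f_1,\dots,f_R$ be partial $A$-recursive functions on $\mathbb N^R$ with finite ranges. Call $e=(e_1,\dots,e_R)$ $i$-correct if, for all $j\le i$, $\varphi_{e_j}(e_j)$ and $f_j(e)$ are defined and equal. Suppose that, for $0\le i<R$, $f_{i+1}(e)$ is defined whenever $e$ is $i$-correct. Then some $e$ is $R$-correct.*

**Proof.** We show by induction on $i$ that every choice of $e_{i+1},\dots,e_R$ can be completed to an $i$-correct tuple. For $i=0$ there is nothing to prove.

Assume the statement for some $i<R$, and fix $e_{i+2},\dots,e_R$. Being $i$-correct is r.e. in $A$. So, given $x$, the oracle $A$ can find $e_1,\dots,e_i$ such that
$$e(x)=(e_1,\dots,e_i,x,e_{i+2},\dots,e_R)$$
is $i$-correct. The function $x\mapsto f_{i+1}(e(x))$ is total, is $A$-recursive and has finite range. By Proposition 2.5, its value at some $x$ equals $\varphi_x(x)$. For this $x$, the tuple $e(x)$ is $(i+1)$-correct. □

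**Proof of Theorem 4.2.** Suppose that no $M$-element member of $\mathscr F_\theta$ is free for $G$. By Proposition 4.3, fix $N$ and a strategy for Presenter on $[0,N)$ that forces some set to be chosen $L+1$ times. The play stops as soon as this happens. The strategy is a finite object, hence recursive. Put $R=N+1$.

For $e\in\mathbb N^R$, let $b$ be the label $(M,N,e_1,\dots,e_R)$, and transfer the strategy to $B_b$. Chooser plays as follows. Presented with $P$, she runs a fixed $A$-recursive enumeration of $G$ until she finds an $s$-element set $X\subseteq P$ and a point
$$x\in G(X)\cap(P\setminus X).$$
She then chooses $X$. Her search ends if $P$ is not free for $G$.

To compute $f_i(e)$, simulate the first $i-1$ rounds of this play. Return 0 if the play has stopped by then. Otherwise return the code of the set $P_i$ that Presenter names in round $i$. The functions $f_i$ are partial $A$-recursive, their values are below $2^N$, and $f_1$ is total.

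Let $e$ be $i$-correct, where $1\le i<R$. If the play stops before round $i$, then $f_{i+1}(e)=0$. Otherwise $\varphi_{e_1}(e_1),\dots,\varphi_{e_i}(e_i)$ code $P_1,\dots,P_i$. For $j<i$, only the $s$ chosen points of $P_j$ can appear in later sets, so (4.1) holds. Hence $P_i\in\mathscr F_\theta$. By assumption $P_i$ is not free, so Chooser completes round $i$, and $f_{i+1}(e)$ is defined.

Lemma 4.4 now gives an $R$-correct $e$. In particular $f_R(e)$ is defined, so the corresponding play runs to its end, and some $X$ is chosen $L+1$ times. Each of these rounds kills a point of $G(X)$, and no point dies twice. Thus $|G(X)|>L$, a contradiction. □

## 5. Lower bounds for absolute PAC learning

We apply Theorem 4.2 to the points to which a learner gives noticeable weight.

**Lemma 5.1.** *Let $\Phi$ be an $A$-learner, where $A$ does not have PA degree. Let $M\ge1/\theta$, $K,n\ge1$ and $\beta>0$. Then there is an $M$-element set $Z\in\mathscr F_\theta$, in a block $B_b$, with the following property. If $\sigma$ is any sequence of at most $K$ elements of $Z\cup\{z_b\}$ with $|Z\cap\operatorname{range}(\sigma)|\le\theta M$, then*
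$$\Pr\bigl(\Phi(\sigma,n)\text{ is defined and gives mass at least }\beta\text{ to }Z\setminus\operatorname{range}(\sigma)\bigr)\le\beta.\tag{5.1}$$
*The probability is over the coins of $\Phi$ only.*

**Proof.** We may assume that $\beta$ is rational. Let $w(\sigma,x)$ be the expected value of $\Phi(\sigma,n)(x)$, where a divergent computation contributes 0. Then $\sum_xw(\sigma,x)\le1$, and $A$ can approximate $w(\sigma,x)$ from below.

Put $s=\lfloor\theta M\rfloor$. For an $s$-element set $X\subseteq B_b$, define
$$G(X)=\{x:\ w(\sigma,x)>\beta^2/M\text{ for some sequence $\sigma$ of at most $K$ elements of }X\cup\{z_b\}\}.$$
This relation is r.e. in $A$, and $|G(X)|\le(s+2)^KM/\beta^2$. Let $Z$ be a free set given by Theorem 4.2.

Take $\sigma$ as in the statement and $x\in Z\setminus\operatorname{range}(\sigma)$. Since $s<M$, there is an $s$-element set $X$ with
$$Z\cap\operatorname{range}(\sigma)\subseteq X\subseteq Z\setminus\{x\}.$$
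Freeness gives $x\notin G(X)$, hence $w(\sigma,x)\le\beta^2/M$. The expected mass given to $Z\setminus\operatorname{range}(\sigma)$ is therefore at most $\beta^2$, and Markov's inequality gives (5.1). □

**Remark.** The proof uses only that $w(\sigma,\cdot)$ has sum at most 1 and can be approximated from below. The lower bounds thus also hold for learners whose conjectures are sampling programs, or indexes in a P-representation.

**Theorem 5.2.** *For rational $\theta\in(0,1)$, the class $\mathscr U_\theta=\{u_Z:Z\in\mathscr F_\theta\}$ has a P-representation and the following properties.*

(a) *Some learner returns exactly the target with probability at least $1-\theta^k$ from $k$ examples, for every $k\ge1$. In particular, $\mathscr U_\theta$ is absolutely PAC learnable, from $O(\log n)$ examples.*

(b) *Some algorithm returns exactly the target $u_Z$ on every sample that contains more than $\theta|Z|$ distinct points.*

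(c) *Let $\Phi$ be an $A$-learner, where $A$ does not have PA degree. For all $M\ge1/\theta$, $K,n\ge1$ and $\beta>0$, there is a target $u_Z$ with $|Z|=M$ such that (5.1) holds on every sample of length at most $K$ with at most $\theta M$ distinct points.*

(d) *$\mathscr U_\theta$ is computably PAC learnable wrt the indexes.*

**Proof.** We use the representation of Lemma 2.4.

(a) The learner returns $u_Y$ for the last $Y\in\mathscr F_\theta$ that contains all the examples. A last one exists because each block has finitely many sets. The answer is correct as soon as one example is private for the support of the target. This fails with probability at most $\theta^k$.

(b) By (4.1), no other member of the family shares more than $\theta|Z|$ points with $Z$. So it suffices to search for the first set that contains all the examples.

(c) This follows from Lemma 5.1.

(d) Given $k$ examples, run the enumeration for $k$ steps. Among the listed distributions whose support contains the examples, take the last, and return the index $1^k0c$, where $c$ is its code. If there is none, return a fixed index. This takes polynomial time. Once $k$ is at least the length of an index of the target, the target has been listed, and the argument for (a) applies. □

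**Corollary 5.3.** *Let $\Phi$ be an $A$-learner, where $A$ does not have PA degree.*

(a) *There is no function $p$ such that $\Phi$ learns $\mathscr U_\theta$ from $p(n)$ examples.*

(b) *Suppose that $\Phi$ uses no coins. For all $M\ge1/\theta$, $n\ge1$ and $0<\beta<1$, there is a target $u_Z$ with $|Z|=M$ such that, on every non-empty sample $\sigma$ of length at most $\theta M$, either $\Phi(\sigma,n)$ diverges or*
$$D(\Phi(\sigma,n),u_Z)>D(f_\sigma,u_Z)-2\beta.$$

**Proof.** Apply Theorem 5.2(c) with $K=M$. For a non-empty sample $\sigma$ of length at most $\theta M$, put $S=Z\setminus\operatorname{range}(\sigma)$. On the observed points $f_\sigma$ is at least $1/M$, so
$$D(f_\sigma,u_Z)=2u_Z(S)\ge2(1-\theta).$$
A conjecture that gives $S$ mass less than $\beta$ has error greater than $2u_Z(S)-2\beta$. Without coins, the probability in (5.1) is 0, and (b) follows.

For (a), choose $\beta=(1-\theta)/2$, then $n\ge2$ with $1/n\le1-\theta$, and then $M$ with $\theta M\ge p(n)+1$. On $p(n)+1$ examples, $\Phi$ succeeds with probability at most $\beta<1/2$. □

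The class $\mathscr U_\theta$ is not localized by any function. By placing most of the mass on the spare points, we can prescribe the degree of localization.

**Definition 5.4.** Let $g$ be a strictly increasing recursive function from positive integers to positive integers. The class $\mathscr L_g$ consists of the distributions
$$d_Z=\Bigl(1-\frac2m\Bigr)u_{\{z_b\}}+\frac2m\,u_Z,$$
where $m\ge3$, $Z\in\mathscr F_{1/2}$, $Z\subseteq B_b$ and $|Z|=2g(m)$.

**Theorem 5.5.** *The class $\mathscr L_g$ has a P-representation and the following properties.*

(a) *It is localized by $2g(2n)+1$.*

(b) *Some learner learns it from $\lfloor4n\ln n\rfloor+1$ examples.*

(c) *If $A$ does not have PA degree and an $A$-learner learns $\mathscr L_g$ from $p(n)$ examples, then $p(n)>n\,g(n)/4$ for every $n\ge3$.*

**Proof.** The representation comes from Lemma 2.4. Note that the block determines $m$.

(a) If $m>2n$, the spare point alone has mass greater than $1-1/n$. Otherwise the whole support has at most $2g(2n)+1$ points.

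(b) Any example reveals the label $b$. The learner returns $d_Y$ for the last set $Y$ of that block which contains all examples other than $z_b$.

If $m>4n$, any two distributions of the block are within $4/m<1/n$ of each other, so the answer is good enough. If $m\le4n$, the private points have mass at least $1/m\ge1/(4n)$. The probability that none occurs among $k>4n\ln n$ examples is at most $\exp(-k/(4n))<1/n$. When one occurs, the answer is exact.

(c) Apply Lemma 5.1 with $\theta=1/2$, $M=2g(n)$, $K=n\,g(n)$ and $\beta=1/(2n)$. Take the resulting $d_Z$ as the target, so that $m=n$.

Draw a sample $\sigma$ of $k\le n\,g(n)/4$ examples. The expected number of examples in $Z$ is $2k/n\le g(n)/2$. So, with probability at least $1/2$, there are at most $g(n)$ of them. For such a sample, $S=Z\setminus\operatorname{range}(\sigma)$ satisfies $d_Z(S)\ge1/n$.

By (5.1), with conditional probability at least $5/6$ the learner either diverges or gives $S$ mass less than $1/(2n)$. In the second case its error exceeds $1/n$. It therefore fails with probability at least $5/12>1/n$. □

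If $g$ is not bounded by a polynomial, then $\mathscr L_g$ is absolutely PAC learnable, but no algorithm learns it from polynomially many examples. Thus polynomial localization in [13, Theorem 4.3] cannot be relaxed to localization by $2g(2n)+1$ for any such $g$. This remains so if one replaces the frequentist learner by an arbitrary algorithm, and assumes both a P-representation and the absence of structural obstacles.

For $g(n)=n^a$ the lower bound is attained. This follows from a standard estimate for the empirical distribution; compare [4].

**Lemma 5.6.** *Let $a\ge2$ be an integer. The frequentist learner learns every class localized by $Cn^a$ from $O(n^{a+1})$ examples. The implied constant depends only on $C$ and $a$.*

**Proof.** Fix a target $d$. Let $S_0=\emptyset$, and let $S_j$ be the union of localizing sets for the parameters $2,4,\dots,2^j$. These sets are nested, and
$$|S_j|\le2C\,2^{aj},\qquad d(\mathbb N\setminus S_j)\le2^{-j}.$$
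Choose $h$ with $8n\le2^h<16n$. The Cauchy–Schwarz inequality on each $S_j\setminus S_{j-1}$ gives
$$\sum_{x\in S_h}\sqrt{d(x)}\le\sum_{j=1}^h\sqrt{2C\,2^{aj}\,2^{1-j}}=O(n^{(a-1)/2}).$$
For a sample $\sigma$ of length $k$, we have $\mathbb E|f_\sigma(x)-d(x)|\le\min\{2d(x),\sqrt{d(x)/k}\}$. Hence
$$\mathbb E\,D(f_\sigma,d)\le\frac1{4n}+O\Bigl(\sqrt{n^{a-1}/k}\Bigr)\le\frac1{2n}$$
whenever $k\ge C'n^{a+1}$, for a suitable $C'\ge8$.

Changing one example changes $D(f_\sigma,d)$ by at most $2/k$. The bounded differences inequality [14] then bounds the probability of exceeding the mean by $t$ or more by $\exp(-kt^2/2)$. For $t=1/(2n)$ this is at most $\exp(-n)<1/n$. □

Combining Theorem 3.1 with the results of this section, we obtain the following dichotomy.

**Theorem 5.7.** *Let $a\ge2$ be an integer, $g(n)=n^a$, and $\theta\in(0,1)$ rational. Let $A$ be any oracle.*

(a) *If $A$ has PA degree, then every absolutely PAC learnable class with a P-representation is learned by an $A$-learner from polynomially many examples. Moreover, $O(\log n)$ examples suffice for $\mathscr U_\theta$, and $O(n\log n)$ suffice for $\mathscr L_g$.*

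(b) *If $A$ does not have PA degree, then no $A$-learner learns $\mathscr U_\theta$ from a number of examples independent of the target. The optimal number of examples for $A$-learners on $\mathscr L_g$ is $\Theta(n^{a+1})$, and the frequentist learner attains this rate.*

## 6. Learning over small domains

The boards supplied by Proposition 4.3 are extremely large. We now show that, for sets of equal size, very large domains are needed to separate algorithms from non-computable learners as in Theorem 5.2. The algorithm below receives the family through an enumeration and is never told that the enumeration is complete.

**Theorem 6.1.** *Fix a rational $\theta\in(0,1)$. There is an algorithm with the following property. It receives $n\ge1$, $N\ge2$, a sample, and an enumeration of a family $\mathscr G$ of subsets of an $N$-element set, all of the same positive size. Suppose that some learner identifies every $u_Z$, $Z\in\mathscr G$, with probability at least $1-\theta^k$ from $k$ examples, for all $k\ge1$. Then the algorithm identifies every such $u_Z$ with probability greater than $1-1/n$ from*
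$$O(r\log(rn))\ \text{examples},\qquad\text{where } r=1+\log^*N.$$
*The implied constant depends only on $\theta$.*

We use a greedy rule whose analysis follows that of on-line load balancing by Azar, Naor and Rom [2].

**Lemma 6.2.** *Let $c\ge4$ be an integer. Suppose that at most $R$ sets $Y_1,Y_2,\dots$, each of size $Q\ge1$, arrive one at a time. Suppose also that there exist pairwise disjoint sets $S_j\subseteq Y_j$ with $|Y_j\setminus S_j|\le2Q/c$. There is an effective rule, which does not use the $S_j$, by which each $Y_j$ on arrival claims all but fewer than $4Q/c$ of its points, and no point is claimed more than $c(1+\log R)$ times.*

**Proof.** The *load* of a point is the number of claims made on it so far. When $Y_j$ arrives, let $\ell_j$ be the largest $\ell$ such that at least $4Q/c$ of its points have load at least $\ell$. The set $Y_j$ claims all its points of load at most $\ell_j$. By maximality, it leaves fewer than $4Q/c$ unclaimed.

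Let $R_\ell$ be the number of $j$ with $\ell_j\ge\ell$. Let $a_\ell$ be the number of points of $\bigcup_jY_j$ whose final load is at least $\ell$. If $\ell_j\ge\ell$, then at least $2Q/c$ points of $S_j$ have load at least $\ell$. Since the $S_j$ are disjoint,
$$a_\ell\ge(2Q/c)\,R_\ell.$$
A point of final load at least $\ell+c$ was claimed at each of the loads $\ell,\dots,\ell+c-1$, always by a set counted in $R_\ell$. Hence
$$c\,a_{\ell+c}\le Q\,R_\ell.$$
Together these inequalities give $R_{\ell+c}\le R_\ell/2$. So $R_\ell=0$ for $\ell=c(1+\lfloor\log R\rfloor)$, and no load exceeds this number. □

**Proof of Theorem 6.1.** Let $M$ be the common size of the sets. For each $k$, the samples on which the given learner returns $u_Z$ form sets $S_Z^k\subseteq Z^k$. They are pairwise disjoint, and $|Z^k\setminus S_Z^k|\le\theta^kM^k$. Taking $k=1$ gives $|\mathscr G|\le N$. For distinct $Z,Z'\in\mathscr G$, disjointness also gives $|Z\cap Z'|^k\le2\theta^kM^k$ for all $k$, so $|Z\cap Z'|\le\theta M$.

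Put $c=8rn$, and let $m$ be least with $\theta^m\le1/(2nc^2)$. Divide $(r+1)m=O(r\log(rn))$ examples into sequences $\tau_1,\dots,\tau_{r+1}$ of length $m$.

Let $\mathscr G_0=\mathscr G$, enumerated without repetitions. Given an enumeration of $\mathscr G_{i-1}$, apply Lemma 6.2 to the sets $Z^m$ with $Z\in\mathscr G_{i-1}$. Its hypothesis holds because $\theta^m\le2/c$. Enumerate $Z$ into $\mathscr G_i$ if $Z^m$ claims $\tau_i$. The algorithm returns $u_Z$ for the first $Z$ enumerated into $\mathscr G_r$ that contains all entries of $\tau_{r+1}$.

To bound the size of $\mathscr G_r$, put $x_0=N$ and $x_i=\max\{1,\log x_{i-1}\}$. We have $|\mathscr G_0|\le c^2x_0$, and inductively, since $c\ge2+2\log c$,
$$|\mathscr G_i|\le c\,(1+2\log c+\log x_{i-1})\le c^2x_i.$$
As $x_r=1$, it follows that $|\mathscr G_r|\le c^2$.

Let $u_Z$ be the target. The claims at step $i$ depend only on the enumeration and on $\tau_1,\dots,\tau_{i-1}$. So, given that $Z\in\mathscr G_{i-1}$, the probability that $Z\notin\mathscr G_i$ is less than $4/c$. Thus $Z\notin\mathscr G_r$ with probability less than $4r/c=1/(2n)$.

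Finally, $\tau_{r+1}$ is independent of $\mathscr G_r$. The probability that some other member of $\mathscr G_r$ contains all its entries is at most $c^2\theta^m\le1/(2n)$. Outside these two events the algorithm returns $u_Z$. □

Hence, at fixed confidence, a family of $M$-element sets as in Theorem 6.1 can force this algorithm to use $\Omega(M)$ examples only if $\log^*N=\Omega(M/\log M)$. This applies to the blocks of $\mathscr F_\theta$, whose size can be read from any example. We do not know the least domain size for which the lower bound of Theorem 5.2 can be obtained.
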